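# Minimax-Optimal Semi-supervised Learning with the Graph-based Kernel Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are scarce, a similarity graph lets a kernel classifier learn from unlabeled data as well. The Graph-based Kernel Machine (GKM) of Le et al. (2016) does this at scale by sampling one labeled instance and one edge per iteration. Its $O(1/T)$ guarantee has two limitations. For smoothness functions $|t|^p$ with $p\ge2$ it requires a weak graph penalty, and its iteration count grows like $1/\delta$ at confidence $1-\delta$.

We remove both limitations and determine the optimal number of iterations, up to absolute constants, jointly in $p$, both trade-off parameters, the confidence, and every normalized accuracy $\varepsilon\le10^{-4}p^{-2}$. A projected stochastic gradient method attains this number for every convex Lipschitz loss without knowing $\varepsilon$ or $\delta$. Already for the Hinge loss, no method that samples labeled instances and edges does better. The bound improves on the generic optimal high-probability bound for strongly convex optimization, even for the ordinary Support Vector Machine. A sparse variant stores an optimal number of edges when the graph term dominates.

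## 1 Introduction

Semi-supervised learning uses the geometry of unlabeled data to compensate for a shortage of labels. Manifold regularization (Belkin et al., 2006) encodes this geometry in a weighted graph and penalizes predictors that vary across heavy edges. The graph may have quadratically many edges, so it is natural to sample them.

Le et al. (2016) follow this route. Their GKM combines a Lipschitz loss of weight $C$ with an edge penalty $|t|^p$ of weight $C'$, and is trained by stochastic gradient descent (SGD). Let $R$ bound the feature norms, let $A$ bound the loss gradients, and put $a=C'(2R)^pp$ and $b=CA$. Their main theorem bounds the expected objective error by $2G^2/T$, where $G$ bounds the stochastic gradients, provided that

$$p<2,\qquad\text{or}\quad p=2,\ a<1,\qquad\text{or}\quad p>2,\ ab^{p-2}\le\frac{(p-2)^{p-2}}{(p-1)^{p-1}}.\tag{1}$$

For the Laplacian Support Vector Machine (LapSVM) with a Gaussian kernel, this means $C'<1/8$.

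Known tools already remove (1): one can project onto a ball containing the minimizer and apply the bound of Harvey et al. (2019). That bound is optimal for generic strongly convex problems, but we show that it is not optimal for GKM.

After the rescaling of Section 4.1, the problem has a loss parameter $B\ge1$ and a graph parameter $\kappa\ge0$. Write $L=\log(1/\delta)$ and

$$\Lambda_1(\varepsilon)=\min\Big\{B^2,\frac B{\sqrt\varepsilon}\Big\},\qquad \Lambda_2(\varepsilon)=\min\Big\{\kappa^2,\frac\kappa{\sqrt\varepsilon},\frac\kappa{\sqrt{p(p-1)}}\Big\},$$

where the last entry is omitted for $p=1$. The optimal number of iterations is of order

$$\boxed{N(\varepsilon,\delta)=\frac{B^2+\kappa^{2/p}+\big(\Lambda_1(\varepsilon)+\Lambda_2(\varepsilon)\big)L}{\varepsilon}.}\tag{2}$$

| Guarantee | Parameters | Order of the iteration count |
|---|---|---|
| Le et al. (2016) | condition (1) | at least $(B^2+\kappa^2)/(\varepsilon\delta)$ |
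| Projected SGD (Harvey et al., 2019) | all | $(B^2+\kappa^2)L/\varepsilon$ |
| This paper, upper and lower bound | all | $N(\varepsilon,\delta)$ |

Our contributions are the following.

- We prove that $1000N(\varepsilon,\delta)$ iterations of SGD suffice for all $p\ge1$, $C$ and $C'$, whenever $\varepsilon\le p^{-2}$. For fixed $p>1$, the factor $\kappa^2L$ drops to $\kappa^{2/p}+\kappa L$.
- We prove a matching lower bound for all sampling methods, whatever their running time. The constants in both bounds are independent of $p$.
- We show that $O((B^2+\kappa^{2/p})/\varepsilon)$ stored edges suffice for expected error $\varepsilon$, and that the term $\kappa^{2/p}/\varepsilon$ is necessary.

## 2 Related Work

Batch approaches to manifold regularization include the primal LapSVM solver of Melacci and Belkin (2011). Graph sparsification (Calandriello et al., 2018) reduces the cost of Laplacian learning after reading the graph. We instead ask how much of the data must be read at all. Alishahi et al. (2026) give nearly tight sample sizes for a different task, the uniform relative approximation of supervised regularized objectives.

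For strongly convex objectives with gradients bounded by $G$, weighted averaging gives error $O(G^2/T)$ in expectation (Lacoste-Julien et al., 2012) and $O(G^2L/T)$ with high probability (Harvey et al., 2019). More recent analyses separate the total gradient noise from its largest directional component (Das et al., 2024; Liu, 2025; H. Zhang et al., 2026). For GKM, both can have second moment of order $B^2+\kappa^2$ on the feasible ball, so uniform noise bounds do not yield (2).

Grimmer (2019), Grimmer and Li (2023) and Kovalev (2026) allow gradients to grow with the optimality gap and obtain bounds in expectation. For fixed $p$, the leading order of our expectation bound can also be derived from the first two works, after adding a projection and a self-bounding inequality. Our main new claims are the sharp high-probability bound, its uniformity in $p$, and the matching lower bounds.

Several ingredients are borrowed. The projection radius is that of Pegasos (Shalev-Shwartz et al., 2011), and shifted steps with quadratic weights appear in Stich et al. (2018). We convert regret into a high-probability bound as Kakade and Tewari (2008) do. Exploiting nonnegativity (Srebro et al., 2010) and exp-concavity (Mehta, 2017) is standard in proofs of fast rates. Keeping a support vector with a derivative-dependent probability is an idea of L. Zhang et al. (2013). Our lower bounds use classical testing arguments (Tsybakov, 2009) and orthogonal constructions like those used for sparse SVMs (Cotter et al., 2013).

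## 3 Graph Setting

The training set contains $l$ labeled instances $(x_i,y_i)$ and any number of unlabeled ones. They are the vertices of a graph with a nonempty edge set $\mathcal E$ and weights $\mu_{ij}\in[0,1]$. The graph is arbitrary, so fully connected and nearest-neighbor graphs are both covered.

The feature map $\Phi$ takes values in a Hilbert space and satisfies $\|\Phi(x)\|\le R$. We write $\Phi_{ij}=\Phi(x_i)-\Phi(x_j)$.

The loss $\ell(\mathbf w;x,y)$ is convex and $A$-Lipschitz in $\mathbf w$. Let $\ell_0\in(0,\infty]$ satisfy
$$\ell(\mathbf 0;x_i,y_i)-\ell(\mathbf w;x_i,y_i)\le\ell_0\quad\text{for all }\mathbf w\text{ and }i.$$
The choice $\ell_0=\infty$ is always allowed, so we assume nothing beyond Le et al. (2016).

## 4 Optimal Training of the Graph-based Kernel Machine

We first rescale the optimization problem, then give the algorithm, and finally state its guarantees.

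### 4.1 Optimization Problem

For $C>0$, $C'\ge0$ and $p\ge1$, the GKM objective is

$$\mathcal J(\mathbf w)=\frac{\|\mathbf w\|^2}2+\frac Cl\sum_{i=1}^l\ell(\mathbf w;x_i,y_i)+\frac{C'}{|\mathcal E|}\sum_{(i,j)\in\mathcal E}\mu_{ij}|\langle\mathbf w,\Phi_{ij}\rangle|^p .$$

With $a$ and $b$ as in Section 1, define

$$r=\min\{b,\sqrt{C\ell_0}\},\qquad B=\frac br,\qquad\kappa=ar^{p-2},\qquad V=B^2+\kappa^{2/p}+\frac\kappa p .$$

For $\ell_0=\infty$ we get $B=1$ and $\kappa=ab^{p-2}$, which is the quantity restricted by (1).

Substitute $\mathbf w=ru$ and set

$$f_i(u)=1+\frac C{r^2}\big[\ell(ru;x_i,y_i)-\ell(\mathbf 0;x_i,y_i)\big],\qquad\phi_{ij}=\frac{\mu_{ij}^{1/p}\Phi_{ij}}{2R},\qquad\psi(s)=\frac\kappa p|s|^p .$$

Then $f_i$ is $B$-Lipschitz and $\|\phi_{ij}\|\le1$. Up to an additive constant, $\mathcal J(ru)/r^2$ equals

$$J(u)=\tfrac12\|u\|^2+F(u)+H(u),\qquad F(u)=\mathbb Ef_i(u),\qquad H(u)=\mathbb E\psi(\langle u,\phi\rangle),$$

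where the expectations are over a uniform labeled instance and a uniform edge. Let $u^*$ minimize $J$. We measure error by

$$\Delta(u)=J(u)-J(u^*)=\frac{\mathcal J(ru)-\min\mathcal J}{r^2}.$$

Strong convexity gives $\|u-u^*\|^2\le2\Delta(u)$ for every $u$.

### 4.2 Stochastic Gradient Descent Algorithm

Put
$$t_0=24(B^2+\kappa+\kappa^{2/p}),\qquad k_t=t+t_0,\qquad\eta_t=\frac3{k_t+2},\qquad\omega_t=k_t(k_t+1).$$
Let $\Pi$ denote projection onto the unit ball.

> **Algorithm 1.** Set $u_1=0$. For $t=1,\dots,T$:
>
> 1. Draw a labeled index $i_t$ and an edge, uniformly and independently. Let $\phi_t$ be the vector of this edge, and choose $\gamma_t\in\partial f_{i_t}(u_t)$.
> 2. Set $s_t=\langle u_t,\phi_t\rangle$ and $\xi_t=\kappa\,\mathrm{sign}(s_t)|s_t|^{p-1}$, with $\xi_t=0$ if $s_t=0$.
> 3. Set $g_t=u_t+\gamma_t+\xi_t\phi_t$ and $u_{t+1}=\Pi(u_t-\eta_tg_t)$.
>
> **Output** $r\bar u_T$, where $\bar u_T=\sum_{t\le T}q_tu_t$ and $q_t=\omega_t/\sum_{j\le T}\omega_j$.
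>
> **Sparse option** (for $p>2$). Let $\theta_t=\max\{\|u_t\|^{p-2},1/p\}$. In step 2, set $\xi_t=\kappa\theta_ts_t$ with probability $|s_t|^{p-2}/\theta_t$, and $\xi_t=0$ otherwise.

The sparse option preserves the conditional mean of $\xi_t$, and an edge is stored only when $\xi_t\ne0$. The norm and the average can be updated incrementally, so an iteration has the same order of cost as in the original algorithm.

Some change to the original algorithm is necessary. It uses steps $2/(t+1)$ without projection. Take $p>2$, the Hinge loss, $C=R=1$, the linear kernel on $\mathbb R$, one labeled instance $(1,1)$, and one unit-weight edge between $\pm1$. Then $w_2=1$, and whenever $|w_t|\ge1$,
$$|w_{t+1}|\ge|w_t|\Big(\frac{2a|w_t|^{p-2}}{t+1}-1\Big).$$
If $a\ge\sup_{t\ge2}2(t+1)3^{-(p-2)(t-2)}$, which is finite, induction gives $|w_{t+1}|\ge3|w_t|$. The iterates and their weighted average then diverge.

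### 4.3 Convergence Analysis

All proofs are in the Appendix. Lemma 1 collects the basic properties of the rescaled problem.

**Lemma 1.** *We have $\|u^*\|\le1$. If $\|u\|\le1$ and $\gamma\in\partial f_i(u)$, then*
$$f_i(u)\ge0,\qquad\langle\gamma,u\rangle\ge-1,\qquad F(u)+H(u)\le1+\Delta(u).$$

A single $\xi_t^2$ can be as large as $\kappa^2$. However, a large edge gradient shrinks the iterate, and the labeled instances restore its norm only slowly. Lemma 2 quantifies this with the potentials $\|u\|^2$ and $\|u\|^p$.

**Lemma 2.** *On every sample path, with or without the sparse option,*
$$\sum_{t=1}^T\xi_ts_t\le4T,\qquad\sum_{t=1}^Tq_t\eta_t\xi_t^2\le\frac{108V}T+\frac{135p^2V^2}{T^2}.$$

Lemma 3 deduces a regret bound. Because it is deterministic, the terms $B^2$ and $\kappa^{2/p}$ will not be multiplied by $L$.

**Lemma 3.** *On every sample path, with or without the sparse option,*
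$$\sum_{t=1}^Tq_t\Big(\langle g_t,u_t-u^*\rangle-\tfrac12\|u_t-u^*\|^2\Big)\le\mathcal R_T:=\frac{144V}T+\frac{450p^2V^2}{T^2}.$$

Lemma 4 bounds the variances that determine the cost of confidence.

**Lemma 4.** *Let $\|u\|\le1$ and $\varepsilon\in(0,1]$. Put $X=f_i(u)-f_i(u^*)$ and $Y=\psi(\langle u,\phi\rangle)-\psi(\langle u^*,\phi\rangle)$. Then*
$$\mathbb EX^2\le4\Lambda_1(\varepsilon)(\Delta(u)+\varepsilon),\qquad\mathbb EY^2\le8\Lambda_2(\varepsilon)(\Delta(u)+\varepsilon).$$

We can now state the convergence guarantee. Write $\Lambda=\Lambda_1+\Lambda_2$.

**Theorem 1.** *For all $p\ge1$, $C>0$, $C'\ge0$ and $T\ge1$, Algorithm 1 without the sparse option satisfies the following.*

*i) $\mathbb E\Delta(\bar u_T)\le\mathcal R_T$ and $\mathbb E\|\bar u_T-u^*\|^2\le2\mathcal R_T$. This part also holds with the sparse option.*

*ii) For every $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
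$$\Delta(\bar u_T)\le2\mathcal R_T+\varepsilon+\frac{128\Lambda(\varepsilon)L}T.$$

*iii) If $0<\varepsilon\le p^{-2}$, $0<\delta\le1/8$ and $T\ge1000N(\varepsilon,\delta)$, then $\Delta(\bar u_T)\le\varepsilon$ with probability at least $1-\delta$.*

Theorem 2 shows that every term of $N$ is necessary. A *sampling method with budget $T$* knows the loss, the kernel and all parameters. It observes $T$ independent uniform labeled instances and $T$ independent uniform edges, with their endpoints and weights. It may then perform any randomized computation and output any vector.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix any $p\ge1$, $C,R>0$ and $C'\ge0$, and use the Hinge loss, with $A=R$ and $\ell_0=1$. Let $0<\varepsilon\le10^{-4}p^{-2}$ and $0<\delta\le1/8$. If a sampling method with budget $T$ achieves $\Delta\le\varepsilon$ with probability at least $1-\delta$ on every instance with the linear kernel, then $T\ge cN(\varepsilon,\delta)$.*

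Theorem 3 concerns the size of the model.

**Theorem 3.** *i) Let $0<\varepsilon\le p^{-2}$ and $T=\lceil150V/\varepsilon\rceil$, and use the sparse option if $p>2$. Then $\mathbb E\Delta(\bar u_T)\le\varepsilon$, and the expected number of stored edges is at most $755(B^2+\kappa^{2/p})/\varepsilon$.*

*ii) In the setting of Theorem 2, suppose that $\kappa^{1/p}\ge8$. There is an instance with one labeled point on which every kernel expansion over the training set with $\Delta\le\varepsilon$ uses at least $c\kappa^{2/p}/\varepsilon$ unlabeled points.*

The number of stored edges is therefore optimal when $\kappa^{1/p}\ge8B$.

## 5 Consequences for Loss and Smoothness Functions

All five losses considered by Le et al. (2016) have $A=R$. We may take $\ell_0=1$ for the Hinge, smooth Hinge and Logistic losses, and $\ell_0=\max_i|y_i|$ for the L1 and $\epsilon$-insensitive losses. Neither the kernel amplitude nor $C'$ has to be reduced to ensure convergence.

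Consider the Hinge loss with $R=1$ and $C\ge1$. Then $r^2=B^2=C$ and $\kappa=p2^pC'C^{p/2-1}$. Theorems 1 and 2 give the following optimal orders.

- *Ordinary SVM* ($C'=0$). With $\lambda=1/C$, the error $\Delta$ is the gap in the usual $\lambda$-regularized objective. The complexity is
$$\frac1{\lambda\varepsilon}+\frac{L}{\varepsilon\sqrt{\lambda\max\{\lambda,\varepsilon\}}},$$
compared with the generic $L/(\lambda\varepsilon)$. For the standard choice $\lambda=\varepsilon/\rho^2$, used to compete with predictors of norm $\rho\ge1$, this is $(\rho^2+\rho L)/\varepsilon^2$ instead of $\rho^2L/\varepsilon^2$.
- *The case $p=1$.* The graph adds $\kappa^2/\varepsilon+\min\{\kappa^2/\varepsilon,\ \kappa/\varepsilon^{3/2}\}L$ iterations.
- *Fixed $1<p<2$.* The graph adds $(\kappa^{2/p}+\kappa L)/\varepsilon$ iterations.
- *LapSVM* ($p=2$). The graph adds $C'L/\varepsilon$ iterations, compared with the generic $C'^2L/\varepsilon$.
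- *The case $p>2$.* The graph adds $\kappa L/(p\varepsilon)$ iterations. For fixed $C$ and $C'>0$, the factor $\kappa/p$ grows exponentially in $p$, and this is unavoidable. The factor $\kappa^{2/p}$ that governs the model size stays bounded.

## 6 Conclusion

We have determined the number of sampled labeled instances and edges needed to train GKM, and shown that projected SGD attains it for all trade-off parameters and all $p\ge1$. The results are theoretical, and the numerical constants are not optimized. The lower bounds are worst-case over graphs and data sets of unrestricted size. Particular kernels, particular graphs or smoother losses may allow faster rates.

## A Appendix: Proofs

**Proof of Lemma 1.** If $r=b$, then $B=1$ and $f_i(u)\ge1-\|u\|$. Otherwise $r^2=C\ell_0$ and $f_i\ge0$. In both cases $f_i(u)\ge1-\max\{1,\|u\|\}$. By strong convexity,
$$1=J(0)\ge J(u^*)+\tfrac12\|u^*\|^2\ge\|u^*\|^2+1-\max\{1,\|u^*\|\},$$
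so $\|u^*\|\le1$. On the unit ball $f_i\ge0$, and convexity gives $\langle\gamma,u\rangle\ge f_i(u)-f_i(0)\ge-1$. Finally, $F(u)+H(u)\le J(u^*)+\Delta(u)\le1+\Delta(u)$. ∎

**Facts about the weights.** Let $\Omega_t=k_t(k_t+1)(k_t+2)/3$ for $t\ge0$, and let $W=\sum_{t=1}^T\omega_t$. Then
$$\eta_t\Omega_t=\omega_t,\qquad(1-\eta_t)\Omega_t=\Omega_{t-1},\qquad\eta_t(B^2+\kappa+\kappa^{2/p})\le\tfrac18.\tag{3}$$
We have $W\ge\int_{t_0}^{k_T}x^2\,dx\ge Tk_T^2/3$. Moreover $\omega_t\eta_t\le3k_T$, $\omega_t\eta_t^2\le9$, $\Omega_0\le(t_0+1)^3/3$ and $t_0+1\le\min\{k_T,25pV\}$. Hence
$$q_t\le\frac4T,\qquad\sum_tq_t\eta_t\le\frac9T,\qquad\sum_tq_t\eta_t^2\le\frac{27}{T^2},\qquad\frac{\Omega_0}W\le\frac{625p^2V^2}{T^2}.\tag{4}$$

Suppose that $P_1=0$, $P_t\ge0$ and $P_{t+1}\le(1-\eta_t)P_t+\eta_th_t$ for all $t$. Multiplying by $\Omega_t$ and telescoping gives $\sum_{t\le n}\omega_th_t\ge0$ for every $n$. Summation by parts then yields
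$$\sum_{t=1}^T\rho_tq_th_t\ge0\quad\text{for every nonnegative nonincreasing sequence }(\rho_t).\tag{5}$$

**Proof of Lemma 2.** Put $n_t=\|u_t\|^2$ and $Q_t=\xi_ts_t\ge0$.

If $p\le2$ and $s_t\ne0$, then $\xi_t^2=\kappa^{2/p}Q_t^{2-2/p}$, with an exponent in $[0,1]$. If $p>2$, then under either option $\xi_t=\kappa\vartheta s_t$ for some $0\le\vartheta\le\theta_t\le1$. Therefore
$$\xi_t^2\le\kappa^{2/p}(1+Q_t)\quad(p\le2),\qquad\xi_t^2\le\kappa\theta_tQ_t\quad(p>2).\tag{6}$$

We have $\|g_t\|^2\le8B^2+2\xi_t^2$, and Lemma 1 gives $\langle g_t,u_t\rangle\ge n_t-1+Q_t$. Thus
$$n_{t+1}\le n_t+2\eta_t(1-n_t-Q_t)+\eta_t^2(8B^2+2\xi_t^2).\tag{7}$$
By (3) and (6), $8\eta_tB^2\le1$ and $2\eta_t\xi_t^2\le1+Q_t$. Hence $n_{t+1}\le(1-\eta_t)n_t+\eta_t(4-Q_t)$. Applying (5) with $\rho_t=1/q_t$ and with $\rho_t=\eta_t$ gives
$$\sum_tQ_t\le4T,\qquad\sum_tq_t\eta_tQ_t\le4\sum_tq_t\eta_t\le\frac{36}T.\tag{8}$$
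This proves the first claim. For $p\le2$, (6) and (8) give $\sum_tq_t\eta_t\xi_t^2\le45\kappa^{2/p}/T$, which proves the second.

Now let $p>2$, and put $P_t=\|u_t\|^p$ and $z_t=n_t-\eta_tQ_t$. Since $Q_t\le\kappa n_t$, we have $0\le z_t\le n_t$. Here $2\eta_t\xi_t^2\le Q_t$, so (7) and the projection give
$$n_{t+1}\le\min\{1,\ (1-2\eta_t)z_t+2\eta_t+8\eta_t^2B^2\}.$$
On $[0,1]$, the function $x^{p/2}$ is increasing, convex and $(p/2)$-Lipschitz. Therefore
$$P_{t+1}\le(1-2\eta_t)z_t^{p/2}+2\eta_t+4p\eta_t^2B^2.$$

If $n_t>0$, let $\zeta=\eta_tQ_t/n_t\le\eta_t\kappa$. From $(1-\zeta)^{p/2}\le e^{-p\zeta/2}\le(1+p\zeta/2)^{-1}$ we obtain
$$z_t^{p/2}\le P_t-\frac{P_t\zeta}{2/p+\zeta}\le P_t-\eta_tU_t,\qquad U_t:=\frac{\|u_t\|^{p-2}Q_t}{2/p+\eta_t\kappa}.$$
The resulting inequality is trivial if $n_t=0$. Since $1-2\eta_t\ge1/2$,
$$P_{t+1}\le(1-\eta_t)P_t+\eta_t\big(2+4p\eta_tB^2-U_t/2\big).$$
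Apply (5) with $\rho_t=\kappa\eta_t(2/p+\eta_t\kappa)$. Using $p>2$ and $\eta_t\kappa\le1/8$, we get
$$\begin{aligned}\sum_tq_t\eta_t\kappa\|u_t\|^{p-2}Q_t&\le\sum_tq_t\eta_t\kappa\Big(\frac2p+\eta_t\kappa\Big)(4+8p\eta_tB^2)\\&\le\sum_tq_t\eta_t\Big(\frac{8\kappa}p+\eta_t(4\kappa^2+9p\kappa B^2)\Big)\le\frac{72V}T+\frac{135p^2V^2}{T^2}.\end{aligned}$$
The last step uses (4) and $4\kappa^2+9p\kappa B^2\le5(\kappa+pB^2)^2\le5p^2V^2$.

Finally, (6) gives $\xi_t^2\le\kappa\|u_t\|^{p-2}Q_t+(\kappa/p)Q_t$. By (8), the second term contributes at most $36V/T$. ∎

**Proof of Lemma 3.** Let $d_t=\|u_t-u^*\|^2$. Since $\|u^*\|\le1$, the projection does not increase the distance to $u^*$, so
$$d_{t+1}\le d_t-2\eta_t\langle g_t,u_t-u^*\rangle+\eta_t^2(8B^2+2\xi_t^2).$$
By (3), this implies
$$\omega_t\big(\langle g_t,u_t-u^*\rangle-d_t/2\big)\le\tfrac12(\Omega_{t-1}d_t-\Omega_td_{t+1})+\omega_t\eta_t(4B^2+\xi_t^2).$$
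Sum over $t$, divide by $W$, and use $d_1\le1$, (4) and Lemma 2. ∎

**Proof of Lemma 4.** Write $\Delta=\Delta(u)$. Since $|X|\le B\|u-u^*\|$, we have $\mathbb EX^2\le2B^2\Delta$. Lemma 1 also gives $\mathbb E|X|\le F(u)+F(u^*)\le2+\Delta$. As $\|u-u^*\|\le\min\{\sqrt{2\Delta},2\}$,
$$\mathbb EX^2\le B\|u-u^*\|(2+\Delta)\le B\big(2\sqrt{2\Delta}+2\Delta\big)\le\frac{4B}{\sqrt\varepsilon}(\Delta+\varepsilon).$$
This proves the first claim. The function $\psi$ is nonnegative and $\kappa$-Lipschitz on $[-1,1]$, so the same two bounds hold for $Y$ with $\kappa$ in place of $B$. It remains to show, for $p>1$, that
$$\mathbb EY^2\le\frac{8\kappa\Delta}{\sqrt{p(p-1)}}.\tag{9}$$

Put $s=\langle u,\phi\rangle$, $s^*=\langle u^*,\phi\rangle$, $m=\max\{\psi(s),\psi(s^*)\}$ and $D=Y-\psi'(s^*)(s-s^*)\ge0$. The vector $-\nabla H(u^*)$ is a subgradient of the convex function $J-H$ at $u^*$. Hence $\mathbb ED\le\Delta$.

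Suppose $m>0$ and let $\alpha=(p-1)/(pm)$. On the interval $\{\psi\le m\}$ we have $\alpha(\psi')^2\le\psi''$ away from zero. The continuously differentiable function $e^{-\alpha\psi}$ is therefore concave there. Its tangent at $s^*$ gives $e^{-\alpha Y}\le1-\alpha(Y-D)$. Now $\alpha Y\le1$, and $e^{-x}-1+x\ge x^2/e$ for $x\le1$. It follows that
$$Y^2\le\frac{ep}{p-1}\,mD,\tag{10}$$
which also holds when $m=0$.

For $p\ge2$, use $m\le\kappa/p$ in (10). This gives $\mathbb EY^2\le e\kappa\Delta/(p-1)$, which implies (9).

For $1<p<2$, we have $|Y|\le\kappa\min\{1,\sqrt{2\Delta}\}$ and $\mathbb Em\le2+\Delta$. Bound $\mathbb E|Y|$ by (10) and the Cauchy–Schwarz inequality. Since $\min\{1,2\Delta\}(2+\Delta)\le5\Delta$,
$$\mathbb EY^2\le\kappa\min\{1,\sqrt{2\Delta}\}\sqrt{\frac{ep}{p-1}(2+\Delta)\Delta}\le\kappa\Delta\sqrt{\frac{5ep}{p-1}}.$$
This implies (9), because $p\sqrt{5e}<8$. ∎

**Proof of Theorem 1.** Let $\mathbb E_t$ denote expectation conditional on the first $t-1$ iterations, and put $\Delta_t=\Delta(u_t)$. By convexity, $\Delta(\bar u_T)\le\sum_tq_t\Delta_t$.

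i) Under either option, $\mathbb E_tg_t\in\partial J(u_t)$. Hence $\Delta_t\le\langle\mathbb E_tg_t,u_t-u^*\rangle-\frac12\|u_t-u^*\|^2$. Take expectations in Lemma 3. The distance bound follows from strong convexity.

ii) The function $J_t(u)=\frac12\|u\|^2+f_{i_t}(u)+\psi(\langle u,\phi_t\rangle)$ is 1-strongly convex, and $g_t\in\partial J_t(u_t)$. Put $Z_t=\Delta_t-J_t(u_t)+J_t(u^*)$. Lemma 3 gives
$$\sum_tq_t\Delta_t\le\mathcal R_T+\sum_tq_tZ_t.\tag{11}$$
We have $\mathbb E_tZ_t=0$. Independence of the two draws and Lemma 4 give $\mathbb E_tZ_t^2\le8\Lambda(\Delta_t+\varepsilon)$, where $\Lambda=\Lambda(\varepsilon)$.

Note that $1\le B\le\Lambda_1$, and that $\kappa/p\le\Lambda_2$ if $\kappa\ge1$. Thus $\kappa/p\le\Lambda$ in all cases, and $|Z_t|\le4B+2\kappa/p\le6\Lambda$.

Let $\lambda=T/(64\Lambda)$, so that $\lambda q_t\le1/(16\Lambda)$ by (4). Since $e^x\le1+x+x^2$ for $|x|\le1$,
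$$\mathbb E_te^{\lambda q_tZ_t}\le\exp\big(\lambda q_t(\Delta_t+\varepsilon)/2\big).$$
Iterating shows that $\exp\big(\lambda\sum_tq_t[Z_t-(\Delta_t+\varepsilon)/2]\big)$ has mean at most one. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_tq_tZ_t\le\frac12\sum_tq_t\Delta_t+\frac\varepsilon2+\frac{64\Lambda L}T.$$
Substitute this into (11) and rearrange.

iii) Both $V/T$ and $\Lambda(\varepsilon)L/T$ are at most $\varepsilon/1000$, because $\kappa/p\le\Lambda(\varepsilon)$ and $L\ge1$. Apply ii) with $\varepsilon/2$, and use $\Lambda(\varepsilon/2)\le\sqrt2\Lambda(\varepsilon)$ and $p^2\varepsilon\le1$. The error is at most $(0.288+0.0009+0.5+0.182)\varepsilon<\varepsilon$. ∎

**Proof of Theorem 2.** We describe instances in the rescaled variables, with orthonormal vectors $\mathbf e_0,\mathbf e_1,\dots$.

Up to an additive constant, a labeled point contributes $\max\{0,h-\langle u,\chi\rangle\}$, where $h=C/r^2\ge1$ and $\chi=Cyx/r$. Every *label vector* $\chi$ with $\|\chi\|\le B$ can be realized. Every *edge vector* $\phi$ with $\|\phi\|\le1$ is realized by a unit-weight edge between unlabeled points $\pm R\phi$. By first-order optimality, $u$ is the minimizer whenever
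$$\langle u,\chi\rangle\le1\ \text{ for all label vectors},\qquad u+\nabla H(u)=\mathbb E\chi.\tag{12}$$
We use two standard arguments.

*Hidden signs.* Let $S\ge1$ and $d=\lfloor S^2/(2048\varepsilon)\rfloor$, so that $d\ge S^2$. Consider instances indexed by $v\in\{\pm1\}^d$. Suppose that each round reveals only a uniform index $j$ and the sign $v_j$. Suppose also that the $j$th coordinate of the minimizer is $\beta v_j$, for a fixed $\beta$ with $|\beta|\ge S/(16d)$.

If $T\le d/2$, flipping all unseen signs leaves the observations unchanged and moves the minimizer by at least $|\beta|\sqrt{2d}$. Any output then has
$$\Delta\ge d\beta^2/4\ge2\varepsilon\tag{13}$$
on one of the two instances. For uniform $v$, the method fails with probability at least $1/2$. Hence $T>d/2=\Omega(S^2/\varepsilon)$.

*Two instances.* Suppose that two minimizers are $4\sqrt\varepsilon$ apart, and that the laws of one round have Kullback–Leibler divergence $K$. The two sets $\{\Delta\le\varepsilon\}$ are disjoint, since $4\sqrt\varepsilon>2\sqrt{2\varepsilon}$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) states that $P(\mathcal A)+Q(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $\mathcal A$. Thus $2\delta\ge\frac12e^{-TK}$, and so
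$$T\ge\frac L{3K}.\tag{14}$$
Below we assign real probabilities to finitely many vectors. The minimizers and $K$ are continuous in these positive probabilities, and the separation has slack. We may therefore use nearby rational probabilities and realize them by repeating points and edges.

*Step 1: the term $B^2/\varepsilon$.* Take $S=B$, label vectors $Bv_j\mathbf e_j$ for $1\le j\le d$, and a single edge vector $0$. Since $B^2/d\le1$, condition (12) shows that the minimizer is $(B/d)\sum_jv_j\mathbf e_j$. The hidden-sign argument applies.

*Step 2: the term $\kappa^{2/p}/\varepsilon$.* Take $S=\kappa^{1/p}$. If $S<8$, Step 1 suffices. Otherwise put $\theta=4/S$ and $\beta_0=S/(16d)$. Use the single label vector $\mathbf e_0$ and the edge vectors
$$\phi_j=\nu(\theta\mathbf e_0+v_j\mathbf e_j/2),\qquad1\le j\le d.$$
At $u=\mathbf e_0/2-\beta_0\sum_jv_j\mathbf e_j$ we have $\langle u,\phi_j\rangle=\nu s$, where $s=(\theta-\beta_0)/2\ge1/S$. Hence $\kappa s^{p-1}\ge S$, and we can choose $\nu\in(0,1]$, independently of $v$, with $\kappa\nu^ps^{p-1}=S/8$. Then
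$$\nabla H(u)=\frac S8\Big(\theta\mathbf e_0+\frac1{2d}\sum_jv_j\mathbf e_j\Big)=\mathbf e_0-u.$$
So (12) holds, and the hidden-sign argument applies with $\beta=-\beta_0$.

*Step 3: the term $\Lambda_1L/\varepsilon$.* Put $\pi=\min\{1/2,\ 1/(16B\sqrt\varepsilon)\}$ and $\tau=4\sqrt\varepsilon/(\pi B)$. Then $\pi B\ge1/2$ and $\tau\le1/2$. Use a single edge vector $0$. For $v=\pm1$, give the label vector $\mathbf e_0$ probability $1-\pi$, and give
$$\chi_\pm=-\frac{\mathbf e_0}{4\pi}\pm\frac B2\mathbf e_1$$
probability $\pi(1\pm v\tau)/2$. These vectors have norm at most $B$, and their mean is $u=(3/4-\pi)\mathbf e_0+2v\sqrt\varepsilon\,\mathbf e_1$.

Since $\langle u,\mathbf e_0\rangle<1$ and $\langle u,\chi_\pm\rangle\le-1/(16\pi)+B\sqrt\varepsilon\le0$, condition (12) holds. Moreover,
$$K=\pi\tau\log\frac{1+\tau}{1-\tau}\le4\pi\tau^2=\frac{64\varepsilon}{\pi B^2}\le\frac{1024\varepsilon}{\Lambda_1}.$$
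Now apply (14).

It remains to obtain $\Lambda_2L/\varepsilon$. If $\kappa<32$, then $\Lambda_2\le1024\Lambda_1$ and Step 3 suffices. Assume $\kappa\ge32$, and use the single label vector $\mathbf e_0$.

*Step 4: the term $\Lambda_2L/\varepsilon$ for $p\ge2$.* For $x\in[1-1/p,\ 1-1/(2p)]$, give the edge vector $\mathbf e_0$ probability
$$\pi(x)=\frac{1-x}{\kappa x^{p-1}},$$
and give the remaining probability to $0$. By (12), the minimizer is $x\mathbf e_0$. On this interval,
$$\frac1{2p\kappa}\le\pi(x)\le\frac e{p\kappa}\le\frac12,\qquad|\pi'(x)|=\pi(x)\Big(\frac1{1-x}+\frac{p-1}x\Big)\le\frac{3e}\kappa.$$
The interval contains two points $x,x'$ at distance $4\sqrt\varepsilon$. Bounding the divergence by the chi-squared divergence gives
$$K\le\frac{(\pi(x)-\pi(x'))^2}{\pi(x')(1-\pi(x'))}\le\frac{576e^2p\varepsilon}\kappa.$$
Since $\Lambda_2\le\sqrt2\kappa/p$, inequality (14) gives the required bound.

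*Step 5: the term $\Lambda_2L/\varepsilon$ for $1\le p<2$.* Put
$$\theta=\max\Big\{\frac{\sqrt{p-1}}2,\ 4\sqrt\varepsilon,\ \frac{16}\kappa\Big\}\le\frac12,\qquad\bar\pi=\frac{2^{p-3}}{\kappa\theta^p}.$$
We have $\theta^{p-1}\ge\theta^{4\theta^2}\ge e^{-2/e}>1/3$. Hence $\bar\pi\le3/(2\kappa\theta)\le3/32$.

For $v=\pm1$, give the edge vectors $\phi_\pm=\theta\mathbf e_0\pm\mathbf e_1/2$ the probabilities
$$\pi_\pm=\bar\pi\,(1\mp8v\theta\sqrt\varepsilon)\,(1\pm2v\sqrt\varepsilon/\theta)^{1-p},$$
and give the remaining probability to $0$. Using $|\log(1+x)|\le2|x|$ for $|x|\le1/2$, we find
$$|\log(\pi_\pm/\bar\pi)|\le16\theta\sqrt\varepsilon+\frac{4(p-1)\sqrt\varepsilon}\theta\le32\theta\sqrt\varepsilon\le\log2.$$
In particular $\pi_\pm\le2\bar\pi$, so these are valid probabilities.

At $u=\mathbf e_0/2+2v\sqrt\varepsilon\,\mathbf e_1$ we have $\langle u,\phi_\pm\rangle=\theta/2\pm v\sqrt\varepsilon>0$, and
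$$\kappa\pi_\pm\langle u,\phi_\pm\rangle^{p-1}=\frac1{4\theta}\mp2v\sqrt\varepsilon.$$
Thus $\nabla H(u)=\mathbf e_0-u$, and (12) holds. Changing $v$ swaps $\pi_+$ and $\pi_-$, so
$$K=(\pi_+-\pi_-)\log\frac{\pi_+}{\pi_-}\le2\bar\pi(64\theta\sqrt\varepsilon)^2\le\frac{3\cdot64^2\,\theta\varepsilon}\kappa.$$
The definition of $\theta$ gives $\Lambda_2\le16\kappa/\theta$, and (14) again gives the required bound.

We have shown that $T$ is at least an absolute constant times each of the four terms of $N$. The same then holds for their sum. ∎

**Proof of Theorem 3.** i) Theorem 1 gives $\mathbb E\Delta(\bar u_T)\le0.96\varepsilon+0.02p^2\varepsilon^2\le\varepsilon$. Also $T\le151V/\varepsilon$.

For $p\le2$ we have $V\le2(B^2+\kappa^{2/p})$, and at most $T$ edges are stored. If $\kappa=0$, no edge is stored.

Let $p>2$ and $\kappa>0$. The edge at time $t$ is stored with probability at most $p\,\mathbb E|s_t|^{p-2}$. Since $\mathbb E[\xi_ts_t]=\kappa\mathbb E|s_t|^p$, Lemma 2 and Jensen's inequality give
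$$\frac1T\sum_t\mathbb E|s_t|^{p-2}\le\Big(\frac4\kappa\Big)^{1-2/p}\le4\kappa^{2/p-1}.$$
The expected number of stored edges is therefore at most
$$T\min\{1,\ 4p\kappa^{2/p-1}\}\le\frac{151(B^2+5\kappa^{2/p})}\varepsilon.$$

ii) Use any instance from Step 2 above. Each unlabeled point has exactly one nonzero coordinate among $\mathbf e_1,\dots,\mathbf e_d$, and the labeled point has none. An expansion with at most $d/2$ unlabeled points thus vanishes on at least $d/2$ of these coordinates. Its error is at least $d\beta_0^2/4\ge2\varepsilon$, as in (13). ∎
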